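# Too Much Noise or Too Little: DiffEM with a Misspecified Corruption Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiffEM learns a generative model from corrupted data by simulating the corruption, whose strength is rarely known exactly. We ask on which side one should err. Let $t$ be the true Gaussian noise variance and $T$ the assumed one. If $T>t$, the squared reconstruction error after $k$ population iterations is at most $(1+T/t)\,\mathrm{mmse}(T^2/t)+O(1/k)$. This bound needs no identifiability assumption, does not involve the ambient dimension $d$, and has a leading term that becomes exact as $T\downarrow t$. No such bound holds for $T\le t$: underestimating costs $d(t-T)$ permanently, and even the correct level costs order $t\sqrt{d/k}$ in the worst case. Overestimating has its own price. With infinite data, the uniform distribution on a segment collapses onto $\Theta((T-t)^{-1/4})$ atoms, up to exponentially small mass. Adding one isolated point to the data lowers this count to $\Theta(\log\frac1{T-t})$.

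## 1 Introduction

Expectation-Maximization (EM) makes it possible to train a diffusion model without clean data (Rozet et al., 2024; Bai et al., 2024). In DiffEM (Hosseintabar et al., 2025), a conditional model reconstructs the observations, the reconstructions are corrupted again, and the model is retrained on the resulting pairs. Its guarantees assume that the simulated corruption is the true one. They control the fit to the observations, and reach the clean signal only under an identifiability assumption.

In an appendix, Hosseintabar et al. run DiffEM with a wrong masking rate and find that slightly too much simulated corruption works better than slightly too little. This raises a question about the iteration itself: *is it safer to overestimate the corruption, and what does doing so cost?*

In this work, we answer the question for their linear corruption model. A wrong masking rate leaves the exact iteration unchanged when the mask is observed, so the parameter that matters is the noise variance. The reconstruction error has three regimes.

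| Assumed variance | Contribution of the ambient dimension $d$ |
|---|---|
| $T<t$ | $d(t-T)$ in the limit, in every denoising problem |
| $T=t$ | order $t\sqrt{d/k}$ after $k$ iterations, in the worst case over warm starts |
| $T>t$ | none |

Thus DiffEM has a dimension-free reconstruction guarantee exactly when the noise is strictly overestimated (Theorem 4 and Proposition 6). The information-theoretic form of our bound has the best possible constant for every $T>t$ (Proposition 5).

The cost is a loss of diversity. An arbitrarily small overestimate can turn a continuous distribution into a discrete one, and Theorem 7 gives the exact order of the number of atoms and of the Wasserstein error. For data on a segment in $\mathbb R^d$, the better side to err on changes at $|T-t|\asymp d^{-2}$. We also show that the asymmetry extends to the masking rate when the mask is hidden (Proposition 9).

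All results are at the population level, with exact posterior sampling.

### 1.1 Preliminaries

**Problem setup.** Let $X\sim P^\star$ on $\mathbb R^{d_x}$, a matrix $A\in\mathbb R^{d\times d_x}$ and $Z\sim\mathsf N(0,\mathbf I_d)$ be independent, with $\mathbb E\|AX\|^2<\infty$. For $u>0$, let $Q_u$ be the channel with output
$$Y_u=(AX+\sqrt u\,Z,\ A),$$
and let $Q_u\pi$ be its output law under a prior $\pi$. The data are distributed as $Y=Y_t$. We call the case $A=\mathbf I$ *denoising*, and then drop $A$ from $Y$. We write $\varphi_u$ for the density of $\mathsf N(0,u\mathbf I)$.

**Information and estimation.** Define
$$I(u)=I(X;Y_u),\qquad \mathrm{mmse}(u)=\mathbb E\|AX-\mathbb E[AX\mid Y_u]\|^2 .$$
The function $\mathrm{mmse}$ is nondecreasing. The I-MMSE formula (Guo et al., 2005), applied conditionally on $A$, gives for $v<u$
$$I(v)-I(u)=\frac12\int_v^u\frac{\mathrm{mmse}(w)}{w^2}\,dw\le\frac12\Big(\frac1v-\frac1u\Big)\mathrm{mmse}(u).\tag{1}$$
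Moreover, $I(u)$ is concave in $1/u$ and at most $\mathbb E\|AX\|^2/(2u)$. These quantities measure intrinsic complexity. For example, $\mathrm{mmse}(u)\le mu$ if the data lie in an $m$-dimensional affine subspace.

### 1.2 Related work

**Learning from corrupted data.** The analyses of Hosseintabar et al. (2025), Modi et al. (2025) and Lu et al. (2025) recover the data distribution under a correctly specified channel. Pirlet et al. (2026) test a wrong noise scale experimentally. With a Gaussian channel, population EM is the rate–distortion algorithm of Blahut (1972); Yang et al. (2023) discuss the link with deconvolution. Convergence of its objective is classical (Csiszár, 1974), and Lemmas 1 and 2 are not new.

**Tempered posteriors.** Overestimating the noise raises the likelihood to a power $\beta<1$, which is known to stabilize posteriors (Zhang, 2006; Catoni, 2007; Bhattacharya et al., 2019). In our notation, the standard bound on the limiting error is $\frac{2T^2}{T-t}I(t)$, which diverges as $T\downarrow t$. The sharp oracle inequalities of Leung and Barron (2006) and Dalalyan and Tsybakov (2008) use $T\ge2t$. We use the same tools, namely the Gibbs variational principle and Stein's identity, together with the idea of localization from Zhang and Catoni. To our knowledge, a bound for a learned prior that stays finite and becomes exact as $T\downarrow t$ is new.

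**Discrete solutions.** Rose (1994) showed that optimal scalar reproduction distributions are discrete when the Shannon lower bound is not tight. Theorem 7 determines how many atoms appear just past that threshold. Its proof uses the deconvolved moments of Lindsay (1989), moment comparison as in Wu and Yang (2020), and zero counting by Jensen's formula as in Polyanskiy and Wu (2020).

## 2 Expectation-Maximization with a Misspecified Channel

Let $\hat Q$ be the channel that DiffEM simulates. For a prior $\pi$, put
$$\hat p_\pi(y)=\int\hat Q(y|x)\,\pi(dx),\qquad q_\pi(dx|y)=\frac{\hat Q(y|x)\,\pi(dx)}{\hat p_\pi(y)}.$$
An exact M-step learns $q_\pi$, and the E-step applies it to the true observations:
$$\pi^{(k+1)}=\mathbb E\,q_{\pi^{(k)}}(\cdot|Y).$$

### 2.1 Which errors matter

Since $A$ is observed, its assumed law cancels from $q_\pi$. This is the ignorability of Rubin (1976). Every assumed masking rate in $(0,1)$ therefore gives the same iterates. The effect in the masking experiment of Hosseintabar et al. must come from inexact learning, which we do not model.

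From now on $\hat Q=Q_T$, except in Proposition 9, and $\beta=t/T$. Given $Y$, draw $\hat X\sim q_\pi(\cdot|Y)$ independently of $X$. The *reconstruction error* is
$$\mathcal R(\pi)=\mathbb E\|A(\hat X-X)\|^2 .$$
An ideal posterior sampler, which knows $P^\star$ and $t$, has error $2\,\mathrm{mmse}(t)$. In denoising, $\mathcal R(\pi^{(k)})$ also bounds $W_2^2(\pi^{(k+1)},P^\star)$.

### 2.2 The objective and the limit

Up to a constant, the negative log-likelihood that EM decreases is
$$F(\pi)=\mathbb E\log\frac{\hat Q(Y|X)}{\hat p_\pi(Y)}.$$

**Lemma 1.** *Let $\delta_k=D_{\rm KL}(P^\star\|\pi^{(0)})/(k+1)$. Then $F(\pi^{(k)})\le I(X;Y)+\delta_k$. In particular, $F(P^\star)\le I(X;Y)$.*

**Lemma 2.** *In denoising, $F$ has a unique minimizer $\hat\pi$. It is characterized by*
$$g(x):=\mathbb E\,\frac{\varphi_T(Y-x)}{\hat p_{\hat\pi}(Y)}\le1\quad\text{for all }x,\tag{2}$$
*and $g=1$ on its support. If $\pi^{(0)}$ has full support, then $\pi^{(k)}\to\hat\pi$ weakly.*

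## 3 Reconstruction Error and Convergence

We compare the misspecified objective with a correctly specified one at a third noise level. Let $V(\pi)=\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(A\hat X\mid Y)$. The proofs for this section are in Appendix A.

**Lemma 3 (Comparison of noise levels).** *Let $t,T,u>0$ and $\lambda=\sqrt{t/u}$. If $F(\pi)<\infty$, then*
$$\frac12\Big(\frac1T-\frac1u\Big)\mathcal R(\pi)+\frac{\lambda-\beta}{T}\,V(\pi)+D_{\rm KL}(Q_uP^\star\|Q_u\pi)\le F(\pi)-I(u).$$

**Overestimating the noise.** When $T>t$, there is a range of $u$ for which all three terms on the left are nonnegative.

**Theorem 4 (Dimension-free reconstruction).** *Let $T>t$ and $F(\pi)\le I(t)+\delta$.*

*(a) For $T<u\le T^2/t$,*
$$\mathcal R(\pi)\le\frac{2Tu}{u-T}\big(I(t)-I(u)+\delta\big).\tag{3}$$
*In particular,*
$$\mathcal R(\pi)\le\Big(1+\frac Tt\Big)\mathrm{mmse}\Big(\frac{T^2}{t}\Big)+\frac{2T^2}{T-t}\,\delta.\tag{4}$$

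*(b) Under the true channel, $D_{\rm KL}(Q_tP^\star\|Q_t\pi)\le\delta+\frac{T-t}{2tT}\mathcal R(\pi)$.*

*(c) If $T<2t$ and $\lambda=\beta-\sqrt{\beta(1-\beta)}$, the posterior mean satisfies*
$$\mathbb E\big\|\mathbb E[A\hat X|Y]-AX\big\|^2\le\frac{(1-\lambda^2)\,\mathrm{mmse}(t/\lambda^2)+2t\delta}{\beta-\lambda^2}.$$

By Lemma 1, the theorem applies to $\pi^{(k)}$ with $\delta=\delta_k$. It applies with $\delta=0$ to $\hat\pi$, and to the likelihood maximizer over any model class containing $P^\star$. In (c), the factor $(1-\lambda^2)/(\beta-\lambda^2)$ is $1+O(\sqrt{1-\beta})$ as $T\downarrow t$.

For $T=(1+\eta)t$, inequality (4) reads
$$\mathcal R(\pi^{(k)})\le B_k(\eta):=\underbrace{(2+\eta)\,\mathrm{mmse}\big((1+\eta)^2t\big)}_{\text{nearly ideal sampling}}+\underbrace{\frac{2(1+\eta)^2t}{\eta}\,\delta_k}_{\text{optimization}}.$$

**Sharpness.** The constant in (3) cannot be lowered, and the optimization term has the right order.

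**Proposition 5.** *Consider denoising with fixed $T>t$.*

*(a) For each $u\in(T,T^2/t]$, the supremum over $d$ and $P^\star$ of the ratio of $\mathcal R(\hat\pi)$ to $\frac{2Tu}{u-T}(I(t)-I(u))$ equals $1$.*

*(b) The supremum of $\mathcal R(\hat\pi)/\mathrm{mmse}(u)$ is finite for $u>T$ and infinite for $u<T$.*

*(c) For each $k$ and all large $d$, there are a point mass $P^\star$ and a prior $\pi^{(0)}\ge P^\star/2$ with $\mathcal R(\pi^{(k)})\ge\frac{T^2}{2(T-t)(k+1)}$.*

**Correct or underestimated noise.** For $T\le t$, the dimension cannot be removed.

**Proposition 6.**

*(a) In denoising with $T\le t$, we have $\hat\pi=P^\star*\mathsf N(0,(t-T)\mathbf I)$ and*
$$\mathcal R(\hat\pi)=\frac{2T}{t}\,\mathrm{mmse}(t)+d(t-T).$$

*(b) In denoising with $T\le t$, for all $d$ and $k$ there are a point mass $P^\star$ and a prior $\pi^{(0)}\ge P^\star/2$ with*
$$\mathcal R(\pi^{(k)})\ge\frac T3\sqrt{\frac d{k+1}}.$$

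*(c) If $T=t$, then for every problem and every $\eta>0$,*
$$\mathcal R(\pi^{(k)})\le B_k(\eta)+2(1+\eta)\,t\sqrt{d\,\delta_k}.$$

Part (a) is elementary and serves as a comparison. Parts (b) and (c) show that the correct noise level costs order $t\sqrt{d/k}$. From a warm start $\pi^{(0)}\ge P^\star/2$, correctly specified DiffEM can need $\Omega(d)$ iterations to reconstruct a point mass with error $t$. With $T=2t$, a constant number suffices. The reason is that a thin cloud around the data is almost invisible to the true likelihood, while the overestimated likelihood penalizes its squared radius.

## 4 Examples

We now measure the cost of overestimating on a one-dimensional manifold, and then return to masking. The proofs are in Appendix B.

### 4.1 Collapse on a synthetic manifold

Consider denoising with $P^\star$ carried by the first coordinate axis of $\mathbb R^d$, which we identify with $\mathbb R$. Let $P_0$ be a distribution on $[-1,1]$ whose density is bounded above and below by positive constants. Put $\Delta=T-t$. We study two cases.

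- **Segment:** $P^\star=P_0$. Set $R=1$ and $n=\Delta^{-1/4}$.
- **Segment and point:** $P^\star=(1-w)P_0+w\delta_{x_0}$, with $0<w<1$ and $|x_0|>1$. Set $R=|x_0|$ and $n=\log(1/\Delta)$.

**Theorem 7 (Collapse).** *Fix $t$, and let $\Delta>0$ be sufficiently small. In both cases $\hat\pi$ is purely atomic and carried by the first axis. It has $\Theta(n)$ atoms in $[-2R,2R]$, its mass outside this interval is $e^{-\Omega(n)}$, and*
$$W_1(\hat\pi,P^\star)=\Theta(1/n).$$
*The constants depend on $t,P_0,w,x_0$, but not on $d$.*

This collapse occurs with infinite data and a perfect learner. For comparison, when $d\ge2$, underestimating by $\Delta$ gives $W_1(\hat\pi,P^\star)\asymp\sqrt{d\Delta}$ by Proposition 6(a). On the segment, overestimating is therefore better when $\Delta\gg d^{-2}$ and worse when $\Delta\ll d^{-2}$. With the isolated point, Wasserstein accuracy $\varepsilon$ requires the overestimate to be as small as $e^{-\Theta(1/\varepsilon)}$.

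### 4.2 Masked corruption

**Visible masks.** When $A$ is a mask, $\mathcal R$ counts only observed pixels. The whole image is also controlled without reference to $d$.

**Proposition 8.** *Let $A$ delete each pixel independently with probability $\rho<1$. Let $P^\star$ and $\pi$ be supported on $[0,1]^d$. Under the assumptions of Theorem 4,*
$$\mathbb E\|\hat X-X\|^2\le\frac2{1-\rho}\Big\{\Big(1+\frac1{2T}\Big)\mathcal R(\pi)+I(t)+\delta\Big\}.$$

**Hidden masks.** Let $X\in\{\pm1\}^d$, and replace each pixel independently, with probability $\rho$, by a fair coin. The learner is not told which pixels were replaced. Write $J(\rho)=I(X;Y)$, and let DiffEM assume the rate $\hat\rho$.

**Proposition 9.** *Let $0<\rho<\hat\rho<1$. Define $a$ and $\beta$ by $\tanh a=1-\rho$ and $\tanh(\beta a)=1-\hat\rho$. Put*
$$b=(2\beta-1)a,\qquad\theta_\pm=\frac{\tanh a\pm\tanh b}2,\qquad\rho'=1-\frac{\theta_+}{1+\theta_-},\qquad\gamma=\log\frac{\cosh a}{\cosh b}.$$
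*Then the Hamming error of $\hat X\sim q_{\pi^{(k)}}(\cdot|Y)$ satisfies*
$$\mathbb E\,d_{\rm H}(\hat X,X)\le\frac{J(\rho)-J(\rho')+\delta_k}{\gamma}.$$

As $\hat\rho\downarrow\rho$, both $\gamma$ and $\rho'-\rho$ have order $\hat\rho-\rho$, so the leading term is again a difference quotient of mutual information. If instead $\hat\rho<\rho$, the likelihood is maximized by $P^\star$ corrupted at rate $\frac{\rho-\hat\rho}{1-\hat\rho}$. Even for a point mass, the error is then $\frac d2\cdot\frac{\rho-\hat\rho}{1-\hat\rho}$.

## A Proofs from Sections 2 and 3

We repeatedly use the Gibbs inequality $\int\psi\,dq\le D_{\rm KL}(q\|\pi)+\log\int e^\psi d\pi$.

### A.1 Proof of Lemma 1

Let $X'\sim\nu$ be jointly distributed with $(X,Y)$. Suppose that $D_{\rm KL}(\nu\|\pi^{(0)})$ and
$$\Phi(X')=I(X';Y)+\mathbb E\log\frac{\hat Q(Y|X)}{\hat Q(Y|X')}$$
are finite. Convexity of relative entropy and Bayes' rule give
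$$D_{\rm KL}(\nu\|\pi^{(j+1)})\le\mathbb E\,D_{\rm KL}\big(P_{X'|Y}\,\|\,q_{\pi^{(j)}}(\cdot|Y)\big)=D_{\rm KL}(\nu\|\pi^{(j)})+\Phi(X')-F(\pi^{(j)}).$$
Sum over $0\le j\le k$. Since EM does not increase $F$,
$$F(\pi^{(k)})\le\Phi(X')+\frac{D_{\rm KL}(\nu\|\pi^{(0)})}{k+1}.\tag{5}$$
Now take $X'=X$. The last assertion is the case $k=0$, $\pi^{(0)}=P^\star$. The argument applies equally to the channel of Proposition 9. ∎

### A.2 Proof of Lemma 2

We have
$$F(\pi)=-\mathbb E\log\int e^{-\|Y-x\|^2/2T}\pi(dx)-\frac{\beta d}2 .$$
This is finite at point masses. By Fatou's lemma, it is lower semicontinuous on the vaguely compact set of subprobability measures. A minimizer exists, and it has mass one because normalizing lowers $F$. Strict convexity of $-\log$ and injectivity of Gaussian convolution give uniqueness.

Differentiating $F((1-\varepsilon)\hat\pi+\varepsilon\delta_x)$ at $0^+$, by monotone convergence, gives (2). Conversely, (2) implies $\mathbb E[\hat p_\pi(Y)/\hat p_{\hat\pi}(Y)]\le1$ for every $\pi$, so $\hat\pi$ is optimal by Jensen's inequality. The function $g$ is a Gaussian times an everywhere finite Laplace transform, so it is analytic. Since $\int g\,d\hat\pi=1$, we get $g=1$ on the support.

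For $\hat X\sim q_{\hat\pi}(\cdot|Y)$, the law of $\hat X$ is $g\hat\pi=\hat\pi$. Hence $\Phi(\hat X)=F(\hat\pi)$, and $\hat X$ is square integrable. Approximate $\hat X$ in $L^2$ by a function of $\hat X$ with finitely many values. Then replace each value by a draw from $\pi^{(0)}$ conditioned on a small ball around it.

The resulting $X'$ has bounded density with respect to $\pi^{(0)}$, satisfies $I(X';Y)\le I(\hat X;Y)$, and is arbitrarily close to $\hat X$ in $L^2$. By (5), $F(\pi^{(k)})\to F(\hat\pi)$. Every vague limit point therefore equals the probability measure $\hat\pi$. ∎

### A.3 Proof of Lemma 3

Put $K=\mathbb E\,D_{\rm KL}(q_\pi(\cdot|Y)\|\pi)$ and $\xi=A(\hat X-X)$. Bayes' rule gives
$$F(\pi)+\frac{\beta d}2=K+\frac1{2T}\,\mathbb E\|\sqrt t\,Z-\xi\|^2 .$$
Both terms on the right are nonnegative, so $K$ and $\mathcal R$ are finite. So is $V\le\mathcal R$.

The Jacobian of $y\mapsto\int Ax\,q_\pi(dx|y,A)$ is the posterior covariance of $A\hat X$ divided by $T$. Gaussian integration by parts therefore gives
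$$\sqrt t\;\mathbb E\langle Z,\xi\rangle=\beta V,\qquad F(\pi)=K+\frac{\mathcal R-2\beta V}{2T}.\tag{6}$$

Now consider level $u$, with the same $(X,A,Z)$:
$$\begin{aligned}I(u)+D_{\rm KL}(Q_uP^\star\|Q_u\pi)&=\mathbb E\log\frac{Q_u(Y_u|X)}{(Q_u\pi)(Y_u)}\\&=-\mathbb E\log\int\exp\Big(\frac{\langle Z,A(x-X)\rangle}{\sqrt u}-\frac{\|A(x-X)\|^2}{2u}\Big)\pi(dx).\end{aligned}$$
For each $(X,A,Z)$, apply the Gibbs inequality with $q=q_\pi(\cdot|Y_t)$, the posterior from the original observation. The last expression is at most
$$K-\frac{\beta V}{\sqrt{tu}}+\frac{\mathcal R}{2u}=K-\frac{\lambda V}{T}+\frac{\mathcal R}{2u}.$$
Eliminating $K$ by (6) proves the lemma. ∎

### A.4 Proof of Theorem 4

If $u\le T^2/t$, then $\lambda\ge\beta$. Dropping the second and third terms in Lemma 3 gives (3). At $u=T^2/t$, we have $\frac{2Tu}{u-T}=\frac{2T^2}{T-t}$, and (1) gives $I(t)-I(u)\le\frac{T^2-t^2}{2tT^2}\mathrm{mmse}(u)$. This proves (4).

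Part (b) is Lemma 3 at $u=t$, after dropping the term in $V$.

For (c), let $M$ be the error of the posterior mean, so that $\mathcal R=M+V$. Lemma 3 at $u=t/\lambda^2$, multiplied by $2t$ and combined with (1), gives
$$(\beta-\lambda^2)M+\big\{\beta(1-\beta)-(\lambda-\beta)^2\big\}V\le(1-\lambda^2)\,\mathrm{mmse}(t/\lambda^2)+2t\delta .$$
The stated $\lambda$ lies in $(0,\beta)$ and makes the coefficient of $V$ vanish. ∎

### A.5 Proof of Proposition 5

**Parts (a) and (b).** Fix $v\in(t,T)$. Let $X$ be uniform on $\{re_1,\dots,re_d\}$ with $r^2=2v\log d$, and let $d\to\infty$.

For $u<v$, the largest coordinate of $Y_u$ identifies $X$ with probability tending to one. Hence $\mathrm{mmse}(u)=o(r^2)$, and Fano's inequality gives $I(u)=(1-o(1))\log d$. For $u\ge v$, concavity gives $I(u)\ge(u'/u)I(u')$ for every $u'<v$, while $I(u)\le r^2/(2u)$. Thus, for each fixed $u$,
$$I(u)=(1+o(1))\frac{r^2}{2\max\{u,v\}}.$$

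Comparing with the point mass at the origin gives $F(\hat\pi)\le r^2/(2T)$. Lemma 3 at level $v$, where $\lambda>\beta$, now yields
$$\Big(\frac1T-\frac1v\Big)\mathcal R(\hat\pi)\le\Big(\frac1T-\frac1v+o(1)\Big)r^2 .$$
The factor on the left is negative, so $\mathcal R(\hat\pi)\ge(1-o(1))r^2$.

For $u>T$, the right side of (3) with $\delta=0$ is $(1+o(1))\,r^2\,\frac{1/v-1/u}{1/T-1/u}$. Letting $v\uparrow T$ proves (a). For $u<T$, choosing $v>u$ gives $\mathcal R(\hat\pi)/\mathrm{mmse}(u)\to\infty$. Finiteness for $u>T$ follows from (3), (1) and the monotonicity of $\mathrm{mmse}$.

**Part (c).** Let $X=0$, and let $U_r$ be uniform on the sphere of radius $r$. Start from $\pi^{(0)}=\frac12P^\star+\frac12U_r$. By rotational symmetry, $\pi^{(j)}=(1-w_j)P^\star+w_jU_r$, where
$$w_{j+1}=\mathbb E\,\frac{w_jL(Y)}{1-w_j+w_jL(Y)},\qquad L(y)=\int e^{(\langle y,x\rangle-r^2/2)/T}\,U_r(dx).\tag{7}$$
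Moreover, $\mathcal R(\pi^{(k)})=w_{k+1}r^2$.

Take $r^2=\frac{2T^2}{(T-t)(k+1)}$ and let $d\to\infty$. Then $\|Y\|^2/d\to t$. Also, the moment generating function of $\sqrt d$ times a coordinate of a uniform unit vector converges locally uniformly to that of $\mathsf N(0,1)$. Therefore, in probability,
$$L(Y)\to e^{-(T-t)r^2/(2T^2)}=e^{-1/(k+1)}.$$
It follows that $w_{k+1}\to1/(1+e)>1/4$. ∎

### A.6 Proof of Proposition 6

**Part (a).** The stated prior fits the law of $Y$ exactly, so it is $\hat\pi$. Splitting the noise into independent parts of variances $t-T$ and $T$ shows that $\mathbb E\|Y-\hat X\|^2=dT$ and $\mathbb E[Y-\hat X|Y]=\frac Tt\mathbb E[Y-X|Y]$. By conditional independence,
$$\mathcal R(\hat\pi)=dt+dT-\frac{2T}t\,\mathbb E\big\|\mathbb E[Y-X|Y]\big\|^2 .$$
The last expectation equals $dt-\mathrm{mmse}(t)$.

**Part (b).** Use (7) with $r^2=T\sqrt{d/(k+1)}$. Since $L$ increases with $\|y\|$, replacing $Y$ by $Y'\sim\mathsf N(0,T\mathbf I)$ can only lower the expectation in (7). We have $\mathbb EL(Y')=1$ and
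$$\mathbb EL(Y')^2=\iint e^{\langle x,x'\rangle/T}\,dU_r\,dU_r\le e^{r^4/(2dT^2)}\le1+\frac1{k+1}.$$
Jensen's inequality under the law of $Y'$ tilted by $L$ gives $w_{j+1}\ge w_j/(1+\frac{w_j}{k+1})$. Hence $1/w_{j+1}\le1/w_j+\frac1{k+1}$, and $w_{k+1}\ge1/3$.

**Part (c).** For $T=t$, Lemma 1 says that $D_{\rm KL}(Q_tP^\star\|Q_t\pi^{(k)})\le\delta_k$. If the observation $(y,A)$ were drawn from $Q_t\pi^{(k)}$, the residual $y-A\hat X$ would have law $\mathsf N(0,t\mathbf I)$. By data processing, its actual law has relative entropy at most $\delta_k$ with respect to this Gaussian.

Since $\log\mathbb Ee^{a(d-\|Z\|^2)}\le a^2d$ for $a>0$, the Gibbs inequality, optimized over $a$, gives
$$dt+\mathcal R-2V=\mathbb E\|y-A\hat X\|^2\ge dt-2t\sqrt{d\delta_k}.$$
Insert this upper bound on $V$ into Lemma 3 with $\beta=1$ and $\lambda=1/(1+\eta)$. With (1), we obtain
$$\lambda(1-\lambda)\mathcal R\le(1-\lambda^2)\,\mathrm{mmse}(t/\lambda^2)+2t\delta_k+2(1-\lambda)t\sqrt{d\delta_k}.$$
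Divide by $\lambda(1-\lambda)$. ∎

## B Proofs from Section 4

### B.1 Preparation for Theorem 7

Embed the one-dimensional minimizer in the first axis of $\mathbb R^d$. The function in (2) becomes $g(x_1)e^{-\Delta\|x_\perp\|^2/(2T^2)}\le1$, so the embedded measure is $\hat\pi$. We may therefore take $d=1$.

Below, $c,C>0$ may change from line to line and do not depend on $\Delta$, which is taken small. Put
$$s=\sqrt\Delta,\quad\mu=\hat\pi*\mathsf N(0,\Delta),\quad p=P^\star*\varphi_t,\quad\hat p=\hat\pi*\varphi_T=\mu*\varphi_t,\quad H^2=\int\big(\sqrt p-\sqrt{\hat p}\big)^2 .$$

We use three standard facts about a polynomial $f$ of degree at most $m$, where $m\ge1$ and $\|\cdot\|_1$ is the $L^1[-1,1]$ norm.

1. $\|f'\|_1\le Cm^2\|f\|_1$ (Hille et al., 1937).
2. The absolute values of the coefficients of $f$ sum to at most $C^m\|f\|_1$, as follows from its Legendre expansion.
3. $|f(x)|\le(2|x|)^m\sup_{[-1,1]}|f|$ for $|x|\ge1$ (Chebyshev's growth bound).

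**Lemma 10.** *Every such $f$ satisfies $\big|\int f\,d(\mu-P^\star)\big|\le(Cm)^{m/2}\,\|f\|_1\,H$.*

*Proof.* On the support of $\hat\pi$ we have $g=1$ and $g'=0$. These equations say that $\hat X\sim\hat\pi$ and $\mathbb E[Y|\hat X]=\hat X$. Hence $\mathbb E|\hat X|^{2j}\le\mathbb E|Y|^{2j}\le(Cj)^j$ for $j\ge1$.

The Hermite polynomial $h_j(y)=\mathbb E(y+i\sqrt tZ)^j$ satisfies $h_j*\varphi_t(x)=x^j$. The moment bounds give $\int h_j^2(p+\hat p)\le(Cj)^j$. By Cauchy–Schwarz,
$$\Big|\int x^j\,d(\mu-P^\star)\Big|=\Big|\int h_j(\hat p-p)\Big|\le(Cj)^{j/2}H .$$
Sum over the coefficients of $f$, using fact 2. ∎

### B.2 The size of the misfit

**Lemma 11.** *In both cases of Theorem 7, $n^{-Cn}\le H\le n^{-cn}$.*

*Proof of the upper bound.* For a polynomial $f$, define
$$\Lambda f=\mathbb Ef(X+isZ)=\sum_{j\ge0}\frac{(-\Delta/2)^j}{j!}\,\mathbb Ef^{(2j)}(X).$$
Suppose that $f$ has degree at most $m$ and is nonnegative on the support of $P^\star$. Then $\mathbb Ef(X)\ge c\|f\|_1$. By facts 1 and 2,
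$$|\Lambda f-\mathbb Ef(X)|\le b_m\big(e^{C\Delta m^4}-1\big)\|f\|_1,$$
where $b_m=C$ for the segment and $b_m=C^m$ for the segment and point. In both cases, $\Lambda f\ge0$ when $m=\lfloor cn\rfloor$ with $c$ small.

Also $\Lambda1=1$. By the separating hyperplane theorem, $(\Lambda x^j)_{j\le m}$ lies in the convex hull of the vectors $(x^j)_{j\le m}$ with $x$ in the support of $P^\star$. So some probability measure $\nu$ on that support agrees with $\Lambda$ up to degree $m$.

For the next computation, translate so that $P^\star$ and $\nu$ have mean zero. Their supports then lie in $[-2R,2R]$, and Jensen's inequality gives $\nu*\varphi_T\ge c\varphi_T$. We have
$$p(y)=\mathbb E\,\varphi_T(y-X-isZ).\tag{8}$$
In the orthonormal Hermite basis of $L^2(\varphi_T)$, the function $\varphi_T(\cdot-z)/\varphi_T$ has coefficients $z^j/\sqrt{j!\,T^j}$. Its norm $e^{|z|^2/2T}$ is integrable at $z=X+isZ$ because $\Delta<T$. Since $|\Lambda x^j|\le(2R+s\sqrt j)^j$ and $\Delta\le1/m$,
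$$\int\frac{(p-\nu*\varphi_T)^2}{\varphi_T}=\sum_{j>m}\frac{(\Lambda x^j-\int x^jd\nu)^2}{j!\,T^j}\le\sum_{j>m}\Big(\frac Cj+C\Delta\Big)^j\le\Big(\frac Cm\Big)^m .$$
Finally, optimality of $\hat\pi$ gives
$$H^2\le D_{\rm KL}(p\|\hat p)\le D_{\rm KL}(p\|\nu*\varphi_T)\le\chi^2(p\|\nu*\varphi_T)\le(C/m)^m .$$

*Proof of the lower bound.* It suffices to find a polynomial $G$ of degree at most $Cn$ such that
$$\sup_{[-1,1]}|G|\le C,\qquad\mathbb EG(X)\le-cs,\qquad\mathbb EG(x+sZ)\ge0\ \text{ for all }x\in\mathbb R.\tag{9}$$
Indeed, then $\int G\,d(\mu-P^\star)\ge cs\ge C^{-n}$, and Lemma 10 gives $H\ge n^{-Cn}$.

*Segment and point.* Let $m=\lceil\log(1/\Delta)/\log|x_0|\rceil$, and put
$$f(x)=(x-x_0)^2x^{2m},\qquad G(x)=\mathbb Ef(x+isZ).$$
Then $\mathbb EG(x+sZ)=f(x)\ge0$. Since $ms\to0$, the polynomial $G$ is uniformly bounded on $[-1,1]$, and
$$G(x_0)=-\Delta x_0^{2m}\,\mathbb E\big[Z^2(1+isZ/x_0)^{2m}\big]\le-\frac{1-o(1)}{\Delta}.$$
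This proves (9).

*Segment.* Let $\ell=\lceil s^{-1/2}\rceil\asymp n$, and let $\mathrm{Ch}_j$ be the Chebyshev polynomial of the first kind. Define an even polynomial $S$ and a rescaled distance $\omega$ to the endpoints by
$$S(\cos\vartheta)=\frac1{\ell^3}\sum_{j=1}^\ell\frac{\sin^2j\vartheta}{\sin^2\vartheta},\qquad\omega(x)=\frac{1-|x|}s .$$
We claim that
$$S(x)\asymp\frac1{1+\omega(x)}\ \text{ for }|x|\le1,\qquad\frac13\le S(x)\le\mathrm{Ch}_\ell(x)^2\ \text{ for }|x|\ge1.\tag{10}$$

The first estimate follows from $\sum_{j\le\ell}\sin^2j\vartheta\asymp\ell\min\{1,\ell^2\vartheta^2\}$ on $[0,\pi/2]$. Here the upper bound is immediate. For the lower bound, use the terms $j\le\ell/2$ if $\ell\vartheta\le\pi$. Otherwise the sum is at least $\ell/2-1/(2\sin\vartheta)\ge\ell/4$. The second estimate follows from $j\le\sinh(j\vartheta)/\sinh\vartheta\le j\cosh(\ell\vartheta)$ for $j\le\ell$.

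For a small constant $\varepsilon>0$ and a large constant integer $\kappa$, set
$$G=S^2\big(\varepsilon+\varepsilon\,\mathrm{Ch}_{\kappa\ell}^2-S\big).$$
This polynomial is bounded on $[-1,1]$. By (10), $\mathbb ES(X)^2\le Cs$ and $\mathbb ES(X)^3\ge cs$. We can therefore fix $\varepsilon$ so that $\mathbb EG(X)\le-cs$ for every $\kappa$.

To check the last condition in (9), first let $|x|\ge1$ and $v=|\mathrm{Ch}_\ell(x)|$. If $v\le2$, then $G(x)\ge-S(x)^3\ge-64$. If $v\ge2$, convexity gives
$$|\mathrm{Ch}_{\kappa\ell}(x)|=\mathrm{Ch}_\kappa(v)\ge1+\kappa^2(v-1)\ge\kappa^2v/2,$$
so $G(x)\ge\varepsilon\kappa^4/18$ provided $\varepsilon\kappa^4\ge8$. Moreover, $v\ge1+\ell^2s\ge2$ whenever $\omega(x)\le-1$. Together with (10), this gives a constant $\omega_0$, independent of $\kappa$, such that
$$G\ge-64\ \text{ on }\mathbb R,\qquad G\ge\frac{\varepsilon\kappa^4}{18}\ \text{ on }\{\omega\le-1\},\qquad G\ge\frac{c\varepsilon}{(1+\omega)^2}\ \text{ on }\{\omega\ge\omega_0\}.$$

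Note that $|\omega(x+sZ)-\omega(x)|\le|Z|$. For a large constant $\omega_1$, independent of $\kappa$, every $x$ with $\omega(x)\ge\omega_1$ therefore satisfies
$$\mathbb EG(x+sZ)\ge\frac{c\varepsilon\,\mathbb P(|Z|\le1)}{(2+\omega(x))^2}-64\,\mathbb P\big(|Z|>\omega(x)-\omega_0\big)\ge0 .$$
If $\omega(x)<\omega_1$, then
$$\mathbb EG(x+sZ)\ge\frac{\varepsilon\kappa^4}{18}\,\mathbb P(Z\ge\omega_1+1)-64,$$
which is nonnegative once $\kappa$ is large. This proves (9). ∎

### B.3 Proof of Theorem 7

**Upper bound on the number of atoms.** The function $g$ is entire. Since $|\varphi_T(y-x-iv)|=\varphi_T(y-x)e^{v^2/2T}$, condition (2) gives
$$|g(x+iv)|\le e^{v^2/2T}.\tag{11}$$
By (8), Fubini's theorem and Lemma 11,
$$\mathbb E\big[g(X+isZ)-1\big]=\chi^2(p\|\hat p)\ge H^2\ge n^{-Cn}.$$
By (11), the event $s|Z|>1$ contributes at most $Ce^{-1/(4\Delta)}$ to the left side. This is negligible because $n\log n=o(1/\Delta)$. Hence there is $z_0$ with $|\mathrm{Re}\,z_0|\le R$, $|\mathrm{Im}\,z_0|\le1$ and $|g(z_0)-1|\ge n^{-Cn}$.

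In particular, $g-1$ is not identically zero. Its zeros are isolated, so $\hat\pi$ is purely atomic. Let $N$ be the number of atoms in $[-2R,2R]$. Each is a zero of $g-1$ within distance $3R+1$ of $z_0$. Jensen's formula on the disc of radius $\sqrt n$ about $z_0$, together with (11), gives
$$N\log\frac{\sqrt n}{3R+1}\le\log2+\frac{(\sqrt n+1)^2}{2T}+Cn\log n .$$
Thus $N\le Cn$.

**Upper bound on the distance.** By Lemmas 10 and 11, we can choose an even $m\asymp n$ such that every polynomial $f$ of degree at most $m$ satisfies
$$\Big|\int f\,d(\mu-P^\star)\Big|\le n^{-cn}\|f\|_1.\tag{12}$$
Taking $f=(x/2R)^m$ and using convexity gives
$$\int(x/2R)^m\,d\hat\pi\le\int(x/2R)^m\,d\mu\le e^{-cn}.$$
This bounds the mass of $\hat\pi$ outside $[-2R,2R]$.

Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Jackson's theorem gives a polynomial $f$ of degree at most $m$ with $|f-\psi|\le C/m$ on $[-4R,4R]$. By fact 3, rescaled to that interval,
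$$|f(x)-\psi(x)|\le C/m+C(x/2R)^m\quad\text{for all }x .$$
With (12), this yields $|\int\psi\,d(\mu-P^\star)|\le C/n$. Since $W_1(\hat\pi,\mu)\le s\le C/n$, we obtain $W_1(\hat\pi,P^\star)\le C/n$.

**Lower bounds.** The atoms cut $[-1,1]$ into at most $N+1$ intervals. An interval of length $b$ contributes at least $cb^2$ to $\mathbb E\,\mathrm{dist}(X,\mathrm{supp}\,\hat\pi)$. Therefore $W_1(\hat\pi,P^\star)\ge c/(N+1)$. The two upper bounds now give $W_1(\hat\pi,P^\star)\ge c/n$ and $N\ge cn$. ∎

### B.4 Proof of Proposition 8

For fixed $z\in[-1,1]^d$, the inequality $e^{-a}\le1-a/2$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\frac{1-\rho}2\|z\|^2-\|Az\|^2\Big)\le1 .$$
The relative entropy of the law of $(X,A,Z,\hat X)$ with respect to $\mathrm{Law}(X,A,Z)\otimes\pi$ is the quantity $K$ of Appendix A.3. The Gibbs inequality therefore yields
$$\frac{1-\rho}2\,\mathbb E\|\hat X-X\|^2\le\mathcal R+K .$$
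By (6) and $V\le\mathcal R$, we have $K\le I(t)+\delta+\mathcal R/(2T)$. ∎

### B.5 Proof of Proposition 9

The true channel is $Q(y|x)\propto e^{a\langle x,y\rangle}$, and $\hat Q\propto Q^\beta$. Direct computation gives
$$Q(y|x)^{1-\beta}Q(y|x')^\beta=e^{-\gamma d_{\rm H}(x,x')}\,\Gamma(y|x,x'),$$
where $\Gamma$ is the product law on $\{\pm1\}^d$ with means $\theta_+x_i'+\theta_-x_i$.

Let $\pi=\pi^{(k)}$, let $\mathbb P$ be the law of $(X,\hat X,Y)$, and put $\mathbb S(x,x',y)=P^\star(x)\pi(x')\Gamma(y|x,x')$. By Bayes' rule,
$$D_{\rm KL}(\mathbb P\|\mathbb S)=F(\pi)-\gamma\,\mathbb E\,d_{\rm H}(X,\hat X).$$

Given $(X,Y)$, draw independent signs $Y_i'$ with means $(Y_i-\theta_-X_i)/(1+\theta_-)$. Under $\mathbb S$, given $(X,\hat X)$, these signs are independent with means $(1-\rho')\hat X_i$. So $Y'$ is independent of $X$ under $\mathbb S$. Under $\mathbb P$, the vector $Y'$ is $X$ corrupted at rate $\rho'$.

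Data processing therefore gives $D_{\rm KL}(\mathbb P\|\mathbb S)\ge J(\rho')$. Lemma 1 gives $F(\pi)\le J(\rho)+\delta_k$, and the result follows. ∎
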